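# The Effect of Scale on Ensembles in Stochastic Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy natural policy gradient (NPG) and geometry-aware normalized policy gradient (GNPG) can converge exponentially fast, but sometimes to the wrong policy. Mei et al. (2021) proposed keeping the best of several independent runs. We ask how many runs are needed in an MDP with $S$ states, and obtain four results. *First*, in every MDP with positive rewards and a value gap, NPG with a small learning rate $\eta$ succeeds with probability $\exp(-\Theta(S/\log(1/\eta)))$. *Second*, an optimally tuned NPG ensemble needs $\exp(\Theta(\sqrt S))$ iterations to reach high accuracy. *Third*, scale has the opposite effect on GNPG. With one state it ignores the rewards. With many states and bounded distribution mismatch, a single run converges exponentially fast to the optimal policy, except with probability $\exp(-\Omega((\log S)^{3/2}))$. The exponent $3/2$ is sharp. *Finally*, on any fixed MDP of this kind, many GNPG runs that share only their normalizer all succeed with high probability.

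## 1 Introduction

With exact gradients, softmax policy gradient (PG) converges at rate $\Theta(1/t)$ [2], while NPG [3, 4] and GNPG [5] converge exponentially fast. On-policy sampling changes this ranking. Chung et al. [6] showed that NPG can commit to a sub-optimal action. Mei et al. [1] proved that both accelerated methods fail with positive probability in general MDPs, and traced the failure to their infinite *committal rate*. As a remedy, they showed that in a one-state MDP the best of $O(\log(1/\delta))$ independent runs converges exponentially fast with probability $1-\delta$ [1, Theorem 11].

Later work has concentrated on removing the failure. A value baseline restores almost sure convergence of NPG, at an $O(1/t)$ rate [7]. Unnormalized PG converges in bandits for every constant learning rate [8], and its regret has been analyzed [9]. Sharp sample complexity bounds for NPG are available when every state-action pair can be queried [10]. To our knowledge, the cost of the ensemble remedy beyond one state has not been studied.

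That cost depends on the success probability of one run. The argument of [1] counts only runs that never sample a sub-optimal action. With $S$ states, $K$ actions and a uniform initial policy, this event has probability at most $K^{-S}$ under either method. We show that the two methods in fact behave very differently.

- *First*, we find the order of the logarithm of NPG's success probability, jointly in $S$ and $\eta$ (Section 3.1).
- *Second*, we show that NPG ensembles cannot beat the $1/t$ rate, up to a logarithm, until they have spent $\exp(\Theta(\sqrt S))$ iterations (Section 3.2).
- *Third*, we show that one GNPG run suffices in large MDPs, and we identify the exponent of its failure probability (Section 4).
- *Finally*, we obtain an ensemble that needs no selection step (Section 5).

## 2 Understanding Ensemble Size in On-policy Optimization

### 2.1 Setting

Consider an MDP with $S$ states, $K\ge2$ actions, discount $\gamma\in[0,1)$ and uniform initial distribution $\mu$. We write $V^\pi$, $Q^\pi$, $A^\pi$ and $d^\pi_\mu$ for the value, action value, advantage and normalized discounted state distribution.

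**Assumption 1** (Positive rewards and gap). Rewards lie in $[q,1]$ with $q>0$. Each state has an action $a^*(s)$ with $Q^*(s,a^*(s))-Q^*(s,a)\ge\Delta>0$ for all $a\ne a^*(s)$.

The policy is $\pi_t(\cdot|s)=\mathrm{softmax}(\theta_t(s,\cdot))$, with $\theta_0=0$. Put $p_t(s)=1-\pi_t(a^*(s)|s)$.

We use the parallel importance sampling estimator of [1, Appendix E]. At iteration $t$, every state draws $a_t(s)\sim\pi_t(\cdot|s)$, independently given the past, and observes $Q^{\pi_t}(s,a_t(s))$. Let $e_a$ be the $a$th basis vector.

**Update 1** (NPG).
$$\theta_{t+1}(s,\cdot)=\theta_t(s,\cdot)+\eta\,\frac{Q^{\pi_t}(s,a_t(s))}{\pi_t(a_t(s)|s)}\,e_{a_t(s)}.$$

**Update 2** (GNPG). $\theta_{t+1}=\theta_t+h_tG_t$, where $h_t=\eta/\|G_t\|_2$ and
$$G_t(s)=w_t(s)\,Q^{\pi_t}(s,a_t(s))\,\big(e_{a_t(s)}-\pi_t(\cdot|s)\big),\qquad w_t(s)=S\,d_\mu^{\pi_t}(s).$$

Here $G_t$ is a constant multiple of the stochastic policy gradient, and its norm is taken over all states. A run *succeeds* if $\pi_t\to\pi^*$.

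Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on $K,\gamma,q,\Delta$ and **never on $S$**. For NPG they do not depend on $\eta$ either.

### 2.2 One State Gives the Wrong Ranking

**Proposition 1.** If $S=1$, GNPG succeeds with probability at most $1/K$ for every $\eta$.

Indeed, the update is $\eta(e_{a_t}-\pi_t)/\|e_{a_t}-\pi_t\|_2$. The rewards cancel, so the law of the run is symmetric in the actions. One state therefore suggests that GNPG is much worse than NPG. Table 1 summarizes how this changes, with
$$\Lambda=\log(e+1/\eta).$$
The remaining proofs are in the appendix.

| | NPG | GNPG |
|---|---|---|
| Failure probability, $S=1$ | $\Theta(1/\Lambda)$ | at least $1-1/K$ |
| Success probability, large $S$ | $\exp(-\Theta(S/\Lambda))$ | $1-\exp(-\Omega((\log S)^{3/2}))$ |
| Iterations for accuracy $\varepsilon\in[e^{-S},e^{-\sqrt S}]$ | $\exp(\Theta(\sqrt S))$, best ensemble | $O(S\log(S/\varepsilon))$, one run |

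*Table 1: The ranking reverses as $S$ grows. The large-$S$ entries for GNPG use Assumption 2 below.*

## 3 The Cost of NPG Ensembles

### 3.1 Success Probability

**Theorem 1.** Let Assumption 1 hold. For every $S\ge1$ and $\eta>0$, Update 1 satisfies:

**(i)** With probability at least $1-e^{-cS/\Lambda}$, at least $cS/\Lambda$ states have
$$\pi_t(a^*(s)|s)\to0\quad\text{and}\quad\inf_tp_t(s)\ge c\min\{\eta,1\}/\Lambda.$$

**(ii)** With probability at least $e^{-CS/\Lambda}$, $\pi_t\to\pi^*$ exponentially fast.

The intuition is that a run can fail after it has nearly converged. A sub-optimal action of probability about $\eta/\Lambda$ gains a logit increment of order $\Lambda$ when it is sampled. This is enough to displace the optimal action permanently. Each state spends about $1/\eta$ iterations at this level, so it is lost with probability about $1/\Lambda$.

Part (i) is not an artifact of demanding optimality at every state. On its event, $\liminf_t\,(V^*(\mu)-V^{\pi_t}(\mu))\ge c/\Lambda$.

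### 3.2 Trading Runs Against Iterations

A smaller learning rate needs fewer runs, but each run is longer. Let $W(\varepsilon)$ be the least total number of iterations of an NPG ensemble in which, with probability at least $1/2$, some iterate of some run has $\|V^*-V^{\pi_t}\|_\infty\le\varepsilon$. Each run may have its own length and constant learning rate, chosen in advance with full knowledge of the MDP.

**Theorem 2.** Under Assumption 1, for all $\varepsilon\le c$,
$$c\min\Big\{e^{c\sqrt S},\ \frac1{\varepsilon\log(1/\varepsilon)}\Big\}\le W(\varepsilon)\le e^{C\sqrt S}\log(1/\varepsilon).$$

The square root comes from balancing $e^{\Theta(S/\Lambda)}$ runs against $e^{\Theta(\Lambda)}$ iterations per run. The lower bound holds for every MDP satisfying Assumption 1.

## 4 One GNPG Run Suffices in Large MDPs

For GNPG we also require that no state dominates the gradient.

**Assumption 2** (Bounded mismatch). $d_\mu^\pi(s)\le C_\infty/S$ for all $\pi$ and $s$.

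The coefficient $C_\infty$ also appears in the exact-gradient analysis of GNPG [5]. For GNPG, our constants may additionally depend on $C_\infty$ and $\eta$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and fix any $\eta>0$. For $S\ge C$, Update 2 admits an event $\mathcal E$ with
$$\Pr(\mathcal E)\ge1-e^{-c(\log S)^{3/2}}$$
such that, for all $t$,
$$\mathbb E\big[\mathbb 1_{\mathcal E}\|V^*-V^{\pi_t}\|_\infty\big]\le C\sqrt S\,e^{-ct/S}.$$
In particular, $\pi_t\to\pi^*$ exponentially fast almost surely on $\mathcal E$.

Call a sample of a sub-optimal action a *deviation*, and suppose about $U$ states deviate per iteration. When $U$ is large, the normalizer is about $\sqrt U$ and barely depends on any one sample. Each state then runs ordinary softmax PG with step size about $1/\sqrt U$, and so responds to its rewards.

The aggressive, reward-blind step occurs when no state deviates, which has probability about $e^{-U}$. It matters only once $U$ is of order $\log S$. By then every state strongly prefers its optimal action.

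Large mini-batches are known to reduce the bias of normalized gradient methods [11]. Here, however, each state has its own parameters and receives one sample, and the effective batch size $U$ tends to zero.

The run is most vulnerable when $U$ is of order $\log S$. A state then fails if its log-odds travel a distance of order $\log S$ against their drift, in steps of size $(\log S)^{-1/2}$. This suggests the exponent $3/2$, and the next result confirms it.

**Theorem 4.** Let Assumption 1 hold with $\gamma=0$, and fix $\eta>0$. For $S\ge C$, Update 2 fails with probability at least $e^{-C(\log S)^{3/2}}$.

## 5 Ensembles with a Shared Normalizer

Take $N$ GNPG runs on one MDP, with separate parameters and independent samples. Replace the normalizer of each run by $(\sum_{i=1}^N\|G_t^{(i)}\|_2^2)^{1/2}$.

**Corollary 1.** Fix an MDP satisfying Assumption 1 and any $\eta>0$. For all large $N$, *all* $N$ runs converge to $\pi^*$ exponentially fast with probability at least $1-e^{-c'(\log N)^{3/2}}$. Here $c'>0$ depends on the MDP and $\eta$.

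This procedure is GNPG on $N$ disjoint copies of the MDP. Their union satisfies Assumption 2 with $C_\infty=S$ for every $N$, so Theorem 3 applies. On a bandit, sharing one scalar thus makes the runs respond to rewards that each would otherwise ignore.

## 6 Discussions

### 6.1 Relation to the Committal Rate

Our results agree with the geometry-convergence trade-off of [1], since both methods fail with positive probability. They show that the committal rate does not determine how large that probability is. For fixed $\eta$ and growing $S$, it tends to $1$ for NPG and to $0$ for GNPG.

### 6.2 Limitations

As in [1], action values are exact and all states are sampled in parallel. Theorem 2 does not cover learning rate schedules, baselines, or ensembles that combine runs state by state. Theorem 4 is proved only for $\gamma=0$. Our constants deteriorate very quickly as $\gamma\to1$, and some such deterioration is expected for softmax PG [14].

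## 7 Conclusion and Future Work

Independent restarts repair NPG only at a cost exponential in $\sqrt S$. GNPG needs no restarts in large MDPs with bounded mismatch, because its normalizer delays commitment until all states have learned. The number of runs GNPG needs without Assumption 2 remains open, as does the behaviour of both methods under trajectory sampling.

# Appendix

Appendix A treats NPG and Appendix B treats GNPG. Appendix C contains two supporting lemmas. Bounding absorption probabilities by sub- and superharmonic functions is a classical technique for learning models [12].

We write $\mathbb E_t$ for expectation given the samples before iteration $t$, and omit the state when it is fixed. Let $\bar q=1/(1-\gamma)$, so that $Q^\pi\in[q,\bar q]$. Since $V^*-V^\pi$ is the expected discounted sum of the optimal gaps of the chosen actions,
$$\Delta\,p(s)\le V^*(s)-V^\pi(s)\le\bar q^2\max_{s'}p(s').\tag{1}$$
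Set $p_0=\min\{\Delta,q\}/(4\bar q^2)\le1/4$. Call a policy *good* if $\max_sp(s)\le p_0$. By (1), a good policy satisfies
$$\pi(a^*)Q^\pi(a^*)\ge Q^\pi(b)+\Delta/2\qquad\text{for all }b\ne a^*.\tag{2}$$

## A Proofs for NPG Ensembles (Section 3)

Sampling $a$ multiplies the softmax denominator by $1+\pi(a)(e^{\eta Q(a)/\pi(a)}-1)\ge1+\eta q$. Hence
$$\pi_{t+1}(b)\le\pi_t(b)/(1+\eta q)\qquad\text{for every unsampled }b.\tag{3}$$
Below, $\eta_0$ is a sufficiently small constant.

### A.1 Losing States

**Lemma 1.** Run one-state NPG from $\theta=0$, with $Q_t\in[q,\bar q]^K$ an arbitrary function of the past. There is a threshold $\rho'\ge c\min\{\eta,1\}/\Lambda$, independent of that function, such that
$$\Pr(p_t\ge\rho'\text{ for all }t)\ge c/\Lambda.$$

*Proof.* If $\eta>\eta_0$, take $\rho'=1/2$. By (3), $a^*$ is never sampled with probability at least $\prod_{k\ge0}(1-\frac12(1+\eta_0q)^{-k})>0$.

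Now let $\eta\le\eta_0$. Put $\rho=q\eta/(3\Lambda)$ and $\rho'=\rho e^{-5\bar q}$. Let $\sigma$ be the first time that $\pi_t(a^*)\le\eta$ or $p_t\le\rho$. If $\sigma=\infty$, the desired event holds. Before $\sigma$, a sample of $a^*$ raises its logit by at most $\bar q$, and other samples increase $p$. Thus $p_\sigma\ge\rho e^{-\bar q}$.

*Case (a): $\pi_\sigma(a^*)\le\eta$.* By (3), $a^*$ is never sampled again with probability at least
$$\prod_{k\ge0}\big(1-\eta(1+\eta q)^{-k}\big)\ge e^{-4/q}.$$
In that event $p_t$ only increases.

*Case (b): $p_\sigma\le\rho$.* Each sample of $a^*$ now raises its logit by at most $2\eta\bar q$. So $p_t\in[\rho',\rho]$ for the next $\lceil1/\eta\rceil$ iterations, or until a deviation. A deviation therefore occurs in this period with probability at least $1-e^{-\rho'/\eta}\ge c/\Lambda$.

After a deviation to $b$, the probability of $a^*$ is at most
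$$\pi(b)^{-1}e^{-\eta q/\pi(b)}\le\rho^{-1}e^{-3\Lambda}\le\eta,$$
because $ue^{-\eta qu}$ decreases for $u\ge1/(\eta q)$. The argument of Case (a) then applies. ∎

**Proof of Theorem 1(i).** Let $f_n(\theta)$ be the supremum, over the rules for choosing $Q_t$ in Lemma 1, of the probability of entering $\{p<\rho'\}$ from $\theta$ within $n$ steps. Then $f_n(0)\le1-c/\Lambda$. By dynamic programming, $\mathbb Ef_{n-1}(\theta')\le f_n(\theta)$ for a step $\theta\to\theta'$ with any $Q\in[q,\bar q]^K$.

In the MDP, set $g_t(s)=1$ if state $s$ has entered $\{p<\rho'\}$ by time $t$. Otherwise set $g_t(s)=f_{n-t}(\theta_t(s,\cdot))$. The states sample independently given the past, so $\prod_s\frac{1+g_t(s)}2$ is a supermartingale for $t\le n$.

Let $Y$ count the states that never enter. Letting $n\to\infty$ gives
$$\mathbb E\,2^{-Y}\le(1-c/(2\Lambda))^S.$$
After reducing $c$, Markov's inequality yields $\Pr(Y<cS/\Lambda)\le e^{-cS/\Lambda}$.

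Whenever $p_t(s)\ge\rho'$, (3) gives a positive lower bound, independent of $t$, on the conditional probability that $s$ never samples $a^*$ again. By Lévy's zero-one law, each state counted by $Y$ almost surely samples $a^*$ finitely often. Then (3) gives $\pi_t(a^*|s)\to0$. ∎

### A.2 Keeping Every State

**Lemma 2.** Let $\eta\le\eta_0$ and $\underline x=\log(K/p_0)$. There is a function $F\ge0$, with $F\ge1$ on $(-\infty,\underline x]$ and $F\le C/\Lambda$ on $[\underline x+1,\infty)$, that has the following property. If $\pi_t$ is good, $b\ne a^*$ and $x_t=\theta_t(a^*)-\theta_t(b)>\underline x$, then
$$\mathbb E_tF(x_{t+1})\le F(x_t)-\eta^3\pi_t(b).$$

*Proof.* Write $x=x_t$ and $v=\eta e^x\ge\eta$. There are two possible moves:

- With probability $\pi(a^*)\ge1/2$, $x$ rises by $\eta Q(a^*)/\pi(a^*)\le2\eta\bar q$.
- With probability $\pi(b)\le\eta/v$, it falls by $J=\eta Q(b)/\pi(b)\le2\bar qv$.

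By (2), the mean increment is at least $\eta\Delta/2$. Define
$$\chi(x)=\min\{1,e^{-3\Lambda(x-\underline x)}\},\qquad\psi(x)=\frac\Lambda{\Lambda+\eta e^x},\qquad D=-\psi'(x)=\frac{\Lambda v}{(\Lambda+v)^2}.$$

**First part.** The drift of $\psi$ is at most $-c\eta D$.

If $v\le\Lambda/2$, then $\psi$ is concave on $(-\infty,x+2\eta\bar q]$, so its drift is at most $-\eta\Delta D/2$.

Suppose $v>\Lambda/2$. Since $|\psi''|\le|\psi'|$, the rise contributes at most $-\eta qD/2$. The fall contributes at most $\eta/v\le9\eta D/\Lambda$. This proves the claim for small $\eta_0$.

**Second part.** The drift of $\chi$ is at most $C\eta D/\Lambda=C\eta v/(\Lambda+v)^2$.

If $x\le\underline x+2$, all increments are $O(\eta)$. Then
$$\mathbb E_te^{-3\Lambda(x_{t+1}-x)}\le1-\tfrac32\Lambda\eta\Delta+C\Lambda^2\eta^2\le1,$$
so the drift is nonpositive.

If $x>\underline x+2$ and $J\le x-\underline x-1$, the drift is at most $\pi(b)e^{-3\Lambda}\le\eta^4/v$. This suffices because $v/(\Lambda+v)\ge\eta/(2\Lambda)$.

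In the remaining case, $2\bar qv\ge J>x-\underline x-1>1$. Hence $x\ge\log(1/\eta)-C$, and in turn $v\ge c\Lambda$. The drift is then at most $\eta/v\le C\eta v/(\Lambda+v)^2$.

Take $F=\chi+C'\psi/\Lambda$ with $C'$ large. Its drift is at most
$$-\frac{\eta v}{(\Lambda+v)^2}\le-\frac{\eta^2}{4\Lambda^2}\,\pi(b)\le-\eta^3\pi(b).\qquad∎$$

**Proof of Theorem 1(ii).** If $\eta>\eta_0$, then (3) shows that no state ever deviates with probability at least $c^S$, which suffices. Let $\eta\le\eta_0$.

**First part.** Reaching a good policy.

Subtracting $\eta V^{\pi_t}(s)$ from all logits of $s$ does not change the policy. So we may write $\theta_t=\eta\sum_{k<t}A^{\pi_k}+z_t$, where $z_t$ is a martingale. Take $T,B,\xi$ from Lemma 6 with $j=0$ and $M=1$, and let $t_0=\lceil T/\eta\rceil$.

While $\|\theta_t\|_\infty\le B$, the increments of $z_t(s)$ have conditional second moment at most $C_1\eta^2$. Apply Lemma 5, up to time $t_0$, to
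$$f_t(s)=1-\xi^{-2}\big(\|z_t(s)\|_2^2+C_1\eta^2(t_0-t)\big).$$
As long as these are all positive, Lemma 6 keeps $\|\theta_t\|_\infty\le B$, so their drifts are nonnegative. With probability at least $(1-C\eta)^S$ we therefore obtain $\max_sp_{t_0}(s)\le p_0/(6K)$. Every logit gap is then at least $\underline x+1$.

**Second part.** Staying good.

From time $t_0$, apply Lemma 5 to
$$f_t(s)=1-\sum_{b\ne a^*}F\big(\theta_t(s,a^*)-\theta_t(s,b)\big).$$
Let $\zeta$ be the first time one of these is nonpositive. Before $\zeta$, all gaps exceed $\underline x$, so the policy is good and Lemma 2 applies. Conditionally on the first part,
$$\Pr(\zeta=\infty)\ge(1-C/\Lambda)^S,\qquad\mathbb E\sum_{t_0\le t<\zeta}\sum_sp_t(s)\le S\eta^{-3}.\tag{4}$$
The second bound follows by summing the drift in Lemma 2.

On $\{\zeta=\infty\}$, the conditional Borel–Cantelli lemma gives finitely many deviations. Then (3) gives exponential convergence. The total probability is at least $e^{-CS/\Lambda}$. ∎

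### A.3 Proof of Theorem 2

**First part.** Lower bound.

While all logits of Update 1 lie in $[0,1/2]$, every $p_t(s)$ exceeds $1/4$ and every increment is at most $2K\bar q\eta$. By (1), a run that can reach accuracy $\varepsilon\le\Delta/4$ must have length $n\ge\max\{1,c/\eta\}\ge ce^\Lambda$.

Suppose such a run has $c\Delta\min\{\eta,1\}/\Lambda\le\varepsilon$, with $c$ from Theorem 1(i). Then $\Lambda e^\Lambda\ge c/\varepsilon$, so $n\ge c/(\varepsilon\log(1/\varepsilon))$.

Otherwise, Theorem 1(i) shows that each such run reaches accuracy $\varepsilon$ with probability at most
$$e^{-cS/\Lambda}\le Cn\,e^{-\Lambda-cS/\Lambda}\le Cn\,e^{-c\sqrt S}.$$
A union bound over the runs proves the claim.

**Second part.** Upper bound.

Take $\eta=\eta_0e^{-\sqrt S}$. By (4) and Markov's inequality, with probability $e^{-O(\sqrt S)}$ we have both $\zeta=\infty$ and $\sum_{t\ge t_0}\sum_sp_t(s)\le e^{O(\sqrt S)}$. With at least this probability, $\sum_sp_t(s)$ falls below $\eta q/4$ within $e^{O(\sqrt S)}$ iterations.

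From the first such time, (3) bounds the probability of any further deviation by $1/2$. Without deviations, $O(\eta^{-1}\log(1/\varepsilon))$ more iterations suffice. Taking $e^{O(\sqrt S)}$ runs completes the proof. ∎

## B Proofs for GNPG (Section 4)

Throughout, $S$ is large and $w_t(s)\in[1-\gamma,C_\infty]$. Define the odds of deviating and their sum,
$$o_t(s)=\frac{p_t(s)}{1-p_t(s)},\qquad U_t=\sum_so_t(s).$$
For a fixed state, let $X=\log(o_{t+1}/o_t)$.

At a good policy, $p\le o\le2p$. The norm $\|G_t(s)\|_2$ lies in $[cp,Cp]$ if $s$ samples $a^*$, and in $[c,C]$ if $s$ deviates. By the choice of $p_0$, it is larger in the second case.

### B.1 One-step Estimates

**Lemma 3.** Let $\pi_t$ be good.

**(i)** Always $|X|\le2\eta$. If $s$ samples $a^*$, then $-Ch_tp\le X\le-ch_tp$. If $s$ deviates, then $ch_t\le X\le Ch_t$. Consequently $1/o_{t+1}\le1/o_t+Ch_t$.

**(ii)** Condition also on the samples of all other states, and let $h^*$ be the value of $h_t$ when $s$ samples $a^*$. There is a constant $c_0>0$ such that, for $\lambda\ge1$ with $\lambda h^*\le c_0$,
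$$\mathbb Ee^{\lambda X}\le1-c\lambda h^*p.$$

*Proof.* **First part.** We have $o=\sum_{b\ne a^*}e^{\theta(b)-\theta(a^*)}$. Sampling $a^*$ lowers each exponent by $h_twQ(a^*)(p+\pi(b))$. Deviating to $a$ raises it by
$$h_twQ(a)\big(\mathbb 1\{a=b\}-\pi(b)+\pi(a^*)\big),$$
and the last factor lies in $[1/2,2]$. The whole update has norm $\eta$, which gives $|X|\le2\eta$. The final claim follows from $e^{-X}-1\le Ch_tp$.

**Second part.** Put $u=(e_{a^*}-\pi)/p$, so that $\|u\|_2\ge1$. The function $\log o$ has gradient $-u$ and Hessian norm at most $1$. Thus
$$X\le-h_tu^\top G_t(s)+h_t^2\|G_t(s)\|_2^2.$$
For a sample of $a^*$, we have $u^\top G_t(s)=wQ(a^*)p\|u\|_2^2$. For a deviation to $b$, we have $h_t\le h^*$ and $-u^\top G_t(s)\le wQ(b)(1+\pi(b)/p)$. Moreover,
$$\sum_{b\ne a^*}\pi(b)\big(1+\pi(b)/p\big)=p\|u\|_2^2.$$
By (2), $\mathbb EX\le-ch^*p+C(h^*)^2p$. By (i), $\mathbb EX^2\le C(h^*)^2p$. Now use $e^x\le1+x+x^2$ for $|x|\le1$, and take $c_0$ small. ∎

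**Lemma 4.** There are constants $U_*,c_1>0$ such that the following hold at every good policy and every state.

**(i)** If $U_t\ge U_*$ and $1\le\lambda\le c_1\sqrt{U_t}$, then
$$\mathbb E_te^{\lambda X}\le1-c\lambda p/\sqrt{U_t}.$$

**(ii)** If $U_t\le\frac1{20}\log S$, $\max_so_t(s)\le S^{-1/4}$ and $1\le\lambda\le\sqrt{\log S}$, then
$$\mathbb E_te^{\lambda X}\le1-ce^{-U_t}p/\|o_t\|_2.$$

In case (i), $\mathbb E_tU_{t+1}\le U_t-cU_t^{3/2}/S$. In both cases, $\mathbb E_tU_{t+1}\le(1-c/S)U_t$.

*Proof.* **First part.** Let $\nu$ be the norm of $G_t$ restricted to the other states. Their deviations are independent, with expected number at least $U_t/2-1$. Chernoff's inequality gives
$$\Pr\nolimits_t(\nu^2<cU_t)\le e^{-cU_t}.\tag{5}$$
Outside this event, $\lambda h^*\le\lambda\eta/\nu\le c_0$ if $c_1$ is small, so Lemma 3(ii) applies. Since $\mathbb E_t\nu^2\le CU_t$, with probability at least $1/2$ we have both $\nu^2\ge cU_t$ and $h^*\ge c/\sqrt{U_t}$.

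On the event in (5), only a deviation of $s$ can make $X$ positive. Hence
$$\mathbb E_te^{\lambda X}-1\le p\big(-c\lambda/\sqrt{U_t}+e^{2\eta\lambda-cU_t}\big).$$
The first term dominates once $U_*$ is large. We also take $U_*\ge\max\{1,c_1^{-2}\}$.

**Second part.** No state deviates with probability $\prod_s(1+o_t(s))^{-1}\ge e^{-U_t}$. On that event $h_t\ge c/\|o_t\|_2$. As $p\le\|o_t\|_2$, Lemma 3(i) then gives $e^{\lambda X}-1\le-cp/\|o_t\|_2$. Therefore
$$\mathbb E_te^{\lambda X}-1\le p\big(-ce^{-U_t}/\|o_t\|_2+e^{2\eta\lambda}\big).$$
We have $\|o_t\|_2^2\le U_tS^{-1/4}\le S^{-1/5}$. So $e^{-U_t}/\|o_t\|_2\ge S^{1/20}$, which dominates $e^{2\eta\sqrt{\log S}}$.

For the last claims, take $\lambda=1$, multiply by $o_t(s)$, sum over $s$, and use $\|o_t\|_2\ge U_t/\sqrt S$. ∎

### B.2 Proof of Theorem 3

**First part.** Reaching a good policy.

Let $\alpha_t=\eta/(\mathbb E_t\|G_t\|_2^2)^{1/2}$. Since $\mathbb E_tG_t=w_t\pi_tA^{\pi_t}$, the iterates have the form in Lemma 6 with $j=1$ and
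$$z_t=\sum_{k<t}\alpha_k(G_k-\mathbb E_kG_k)+\sum_{k<t}(h_k-\alpha_k)G_k.$$
Stop when $\sum_{k<t}\alpha_k\ge T$ or $\|z_t\|_\infty>\xi$. Inductively, before this time $\|\theta_t\|_\infty\le B$, every $\|G_t(s)\|_2$ lies in $[c,C]$, and $\alpha_t=\Theta(S^{-1/2})$. So there are $O(\sqrt S)$ steps.

By Hoeffding's inequality, $\|G_t\|_2^2$ is within $S^{3/4}$ of its conditional mean except with probability $2e^{-c\sqrt S}$. In that case $|h_t-\alpha_t|\le CS^{-3/4}$, so the second sum in $z_t$ stays $O(S^{-1/4})$. By Azuma's maximal inequality, the first sum stays below $\xi/2$ in every coordinate except with probability $2SKe^{-c\sqrt S}$.

Thus, with probability $1-e^{-c\sqrt S}$, we stop at a time $t_0=O(\sqrt S)$ at which $c\le o_{t_0}(s)\le p_0/4$ for all $s$.

**Second part.** All odds decrease together.

For a small constant $c_2$, define
$$\tau_t=\sum_{t_0\le k<t}U_k^{-1/2},\qquad\beta_t=(1/p_0+c_2\tau_t)^{-1}.$$
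Let $t_1$ be the first time $t\ge t_0$ at which $U_t\le\sqrt S$ or some $o_t(s)>\beta_t$.

Before $t_1$ the policy is good and $\sqrt S<S\beta_t$, so $\tau_t<\sqrt S/c_2$. Each increment of $\tau_t$ is at least $S^{-1/2}$. Hence $t_1\le CS$.

Take $\lambda=c_1S^{1/4}$ and $Z_t=(o_t(s)/\beta_t)^\lambda$. Note that $\beta_t/\beta_{t+1}=1+c_2\beta_t/\sqrt{U_t}\le2$. For $t<t_1$, Lemma 4(i) gives two cases:

- If $o_t(s)\ge\beta_t/4$, then $\mathbb E_tZ_{t+1}\le Z_t$, provided $c_2$ is small.
- If $o_t(s)<\beta_t/4$, then $\mathbb E_tZ_{t+1}\le2^{-\lambda}$.

Thus $\mathbb EZ_{t_1}\le CS2^{-\lambda}$. Some state exceeds $\beta_{t_1}$ with probability at most $CS^22^{-\lambda}$.

By (5), $h_t\le C/\sqrt{U_t}$ throughout this part except with probability $CSe^{-c\sqrt S}$. Lemma 3(i) then gives $1/o_t(s)\le C(1+\tau_t)\le C/\beta_t$.

On these events, all odds at time $t_1$ are of order $\beta_{t_1}$, and their sum lies in $[e^{-2\eta}\sqrt S,\sqrt S]$. Therefore, with probability $1-e^{-cS^{1/4}}$,
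$$c/\sqrt S\le o_{t_1}(s)\le C/\sqrt S\qquad\text{for all }s.\tag{6}$$

**Third part.** No state returns.

Assume (6), and let $\zeta$ be the first later time at which some $o_t(s)>S^{-1/4}$. Take
$$\lambda=\min\{1,c_1/\sqrt{20}\}\sqrt{\log S}.$$
Before $\zeta$, one of the two cases of Lemma 4 always applies. So each $o_{t\wedge\zeta}(s)^\lambda$ is a nonnegative supermartingale, and the maximal inequality gives
$$\Pr(\zeta<\infty)\le S\,(CS^{-1/4})^\lambda\le e^{-c(\log S)^{3/2}}.\tag{7}$$

Let $\mathcal E$ be the event that the first two parts succeed and $\zeta=\infty$. Since $t_1\le CS$, Lemma 4 gives $\mathbb E[\mathbb 1_{\mathcal E}U_t]\le C\sqrt Se^{-ct/S}$ for $t\ge CS$. Now apply (1). For smaller $t$ the bound is trivial after enlarging $C$. Almost sure exponential convergence on $\mathcal E$ follows from Markov's inequality and Borel–Cantelli. ∎

### B.3 Proof of Theorem 4

Condition on a history satisfying (6), and restart time at $t_1$. Put $\bar h=(\log S)^{-1/2}$ and $n=\lfloor\kappa S\bar h\rfloor$. We first choose the constant $\kappa$ small, and later a constant $m\ge1/p_0$ large.

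**First part.** A change of measure.

Define a law $\widetilde\Pr$ that changes only the sampling at state $1$:

- From time $n$, multiply each deviation probability by $m$, until $p_t(1)\ge1/m$. Call this period the *climb*.
- Then choose the most likely sub-optimal action $b$, and sample it forever. Its probability starts at $1/(mK)$ or more and increases.

After the climb, redefine $p_t(1)=1-\pi_t(b|1)$, and redefine $o_t(1)$ and $U_t$ accordingly. The computation in Lemma 3(i) gives
$$\log o_{t+1}(1)\le\log o_t(1)-ch_tp_t(1).\tag{8}$$

Let $U'_t=\sum_{s\ne1}o_t(s)$, and let $\nu_t$ be the norm of $G_t$ over $s\ne1$. Since $\gamma=0$, state $1$ affects the others only by adding a bounded, conditionally independent term to $\|G_t\|_2^2$. So the proof of Lemma 4(i) applies to them with $U'_t$ in place of $U_t$.

Once the climb is over and $o_t(1)\le S^{-1/4}$, all of Lemma 4 applies, with state $1$ treated as a state that never deviates.

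**Second part.** Typical behaviour under $\widetilde\Pr$.

We show that, with probability at least $1/2$, all of the following hold:

- **(a)** $o_t(s)\le S^{-1/4}$ for $s\ne1$ and all $t$, and for $s=1$ up to time $n$.
- **(b)** $\nu_t^2\ge cU'_t$ for $t\le3n$.
- **(c)** $\nu_t^2\le C\log S$ for $n\le t\le S^2$.
- **(d)** The climb ends by time $2n$, after at most $C(\log S)^{3/2}$ deviations.
- **(e)** $\sum_{t>S^2}U_t\le1$.

Kill the process at the first violation. Killing preserves nonnegative supermartingales. We bound the probability that each property is the first to fail.

*Property (b).* By (6) and Lemma 3(i),
$$1/o_t(s)\le y_t:=C\Big(\sqrt S+\sum_{k<t}h_k\Big)$$
for $s\ne1$, and for $s=1$ up to time $n$. Thus $U'_t\ge S/(2y_t)$. While (b) holds, $h_t\le C\sqrt{y_t/S}$, so $\sqrt{y_t}$ grows by at most $C/\sqrt S$ per step. It follows that $y_t\le C\kappa^2S/\log S$ for $t\le3n$.

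Choose $\kappa$ so small that $U'_t\ge\log S$, that $o_n(1)\ge(\log S)/S$, and that the bound in (5) is at most $S^{-2}$. Then (b) fails with probability $o(1)$.

*Property (a).* Up to time $3n$, Lemma 4(i) applies because $U'_t\ge\log S$. By (c), (d) and (8), $1/o_t(1)$ grows by at least $c\bar h/m$ per step on $[2n,3n]$. So $o_t(1)\le S^{-1/4}$ from time $3n$ on, and both cases of Lemma 4 are then available. As in (7), (a) fails with probability $o(1)$.

*Property (c).* Let $u_t$ be the expectation of the killed process $U'_t$. For $t<n$, Lemma 4(i) and Jensen's inequality give $u_{t+1}\le u_t-cu_t^{3/2}/S$. Hence $u_n\le CS^2/n^2\le C\log S$.

By the maximal inequality, $U'_t\le C\log S$ for all $t\ge n$ except with probability $1/10$. Chernoff's inequality and a union bound then give (c), with further failure probability $o(1)$. These constants do not depend on $m$.

*Property (d).* At each step, reveal the other states' samples first. By (b) and (c), $h_t\in[c\bar h,C\bar h]$ whatever state $1$ samples. For large $m$, Lemma 3(i) shows that during the climb
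$$\text{drift of }1/o_t(1)\le-cm\bar h,\qquad\text{drift of }\log o_t(1)\ge c\bar h\,mp_t(1).$$
The first bound limits the expected duration to $CS\bar h/m$, which is at most $n/20$ for large $m$. Since $\log o_t(1)$ starts above $-\log S$ and stays below $0$, the second limits the expected number of deviations to $C(\log S)/\bar h$. By Markov's inequality, (d) fails with probability at most $1/10$.

*Property (e).* After time $3n$, the killed process satisfies $\mathbb E_tU_{t+1}\le(1-c/S)U_t$. So (e) fails with probability $o(1)$.

**Third part.** The likelihood ratio.

Suppose (a)–(e) hold, and consider $\sum_tp_t(1)$ after the climb. By (c) and (8), times $t\le S^2$ with $o_t(1)\ge S^{-2}$ contribute at most $C(\log S)^{3/2}$. The other times up to $S^2$ contribute at most $1$, and so do all later times.

Now compare the original law with $\widetilde\Pr$. During the climb, a deviation has likelihood ratio $1/m$, and a sample of $a^*$ has ratio at least $1$. Each forced sample has ratio $1-p_t(1)\ge e^{-Cp_t(1)}$. Over any finite horizon, the product is therefore at least $e^{-C(\log S)^{3/2}}$.

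Letting the horizon tend to infinity, the original run samples one sub-optimal action at state $1$ at all times after $2n$ with probability at least $\frac12e^{-C(\log S)^{3/2}}$. Such a run fails. Finally, (6) holds with probability at least $1/2$. ∎

## C Supporting Results

**Lemma 5.** Let $f_t(s)\le1$ be adapted, with $f_0(s)>0$. Suppose that, given the past, $f_{t+1}(s)$ depends only on $a_t(s)$. Let $\zeta$ be the first time some $f_t(s)\le0$. If $\mathbb E_tf_{t+1}(s)\ge f_t(s)$ for all $s$ and $t<\zeta$, then
$$\Pr(\zeta=\infty)\ge\prod_sf_0(s).$$

*Proof.* Let $R_t=\mathbb 1\{t<\zeta\}\prod_sf_t(s)$. On $\{t<\zeta\}$, independence gives
$$\mathbb E_tR_{t+1}=\prod_s\mathbb E_t\max\{f_{t+1}(s),0\}\ge R_t.$$
Hence $\Pr(\zeta>t)\ge\mathbb ER_t\ge R_0$ for every $t$. ∎

The next lemma uses monotone improvement and conservation of the logit sum, as in the asymptotic analysis of Agarwal et al. [13]. We need a bound that is uniform in $S$.

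**Lemma 6.** Let $j\in\{0,1\}$ and $M\ge1$. There are constants $T,B>0$ and $\xi\in(0,1]$, which may depend on $M$, with the following property. Suppose $\theta_0=0$ and, for $t\le n$,
$$\theta_t(s,a)=\sum_{k<t}\alpha_kw_k(s)\,\pi_k(a|s)^jA^{\pi_k}(s,a)+z_t(s,a),$$
where $w_k(s)\in[1/M,M]$, $0<\alpha_k\le\xi$, $\|z_t\|_\infty\le\xi$ and $\sum_{k<n}\alpha_k\le T+1$.

Then $\|\theta_n\|_\infty\le B$. If also $\sum_{k<n}\alpha_k\ge T$, then $\max_sp_n(s)\le p_0/(6K)$.

*Proof.* **First part.** The flow.

Consider $\dot\theta=w\,\pi^jA^\pi$ started at $0$, with arbitrary piecewise constant weights in $[1/M,M]$. At each state,
$$\sum_a\dot\pi(a)Q(a)=w\sum_a\pi(a)^{1+j}A(a)^2\ge0.$$
Differentiating the Bellman equation shows that every $V(s)$ is nondecreasing.

Fix $\delta\in(0,1]$. Suppose $\|V^*-V\|_\infty\le D$ at time $\tau$, when $\|\theta\|_\infty\le B_1:=M\bar q\tau$. We claim that the error falls to $\gamma D+\delta$ within a further time depending only on $\tau,\delta,M,K,\gamma$.

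Fix a state. As long as its error exceeds $\gamma D+\delta$, we have $A(a^*)\ge V^*(s)-\gamma D-V(s)>\delta$.

If $j=0$, then $\log\pi(a^*)$ grows at rate at least $\delta/M$ from a value at least $-2B_1-\log K$. This proves the claim.

If $j=1$, then $\theta(a^*)$ increases, so it stays at least $-B_1$. Put
$$B_2=B_1+\log(K\bar q/\delta),\qquad\Psi=\sum_{a\ne a^*}\max\{\theta(a),-B_2\}.$$
Since $\sum_a\dot\theta(a)=0$, almost everywhere
$$\dot\Psi=-\dot\theta(a^*)-\sum_{a:\,\theta(a)\le-B_2}\dot\theta(a)\le-w\pi(a^*)\big(\delta-K\bar qe^{B_1-B_2}\big)=0.$$
So all other logits stay below $K(B_1+B_2)$. Thus $\pi(a^*)$ is bounded below, and $\theta(a^*)$ grows at a rate bounded below. Because $\delta<A(a^*)\le\bar q(1-\pi(a^*))$, this lasts a bounded time. The claim follows.

Iterate the claim from $D=\bar q$ with $\delta$ small. By (1), there is a constant $T$ after which the flow has $\max_sp(s)\le p_0/(12K)$.

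**Second part.** Discretization.

We have $\|V^{\pi_\theta}-V^{\pi_{\theta'}}\|_\infty\le2\bar q^2\|\theta-\theta'\|_\infty$. Hence $\theta\mapsto\pi^jA^\pi$ is bounded and Lipschitz in the supremum norm, uniformly in $S$.

Run the flow with weight $w_k$ on the $k$th interval, of length $\alpha_k$. By Grönwall's inequality, the iterates stay within $C\xi$ of this flow up to time $T+1$. Take $B=M\bar q(T+1)+1$ and $\xi$ small. ∎
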